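# Minimax Mixing Time of the Preconditioned Metropolis-Adjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case mixing time of the Metropolis-adjusted Langevin algorithm (MALA) when its step size may be any positive definite matrix adapted to the target. For log-smooth and strongly log-concave targets with dimension $d$ and condition number $\kappa$, the best scalar step size gives $\tilde\Theta(\kappa\sqrt d)$ iterations from a warm start. Some targets have a condition number that no linear map can reduce. We show that preconditioning nevertheless improves the worst case polynomially. With a step matrix proportional to an estimate of the target covariance, MALA mixes in $\tilde O(\kappa^{3/4}\sqrt d+\kappa)$ iterations. We prove a matching lower bound that holds for every step matrix. For the Metropolized random walk with $\kappa\le d^2$, the optimal rate is $\tilde\Theta(\sqrt\kappa\,d)$ in place of $\kappa d$. Finally, the same preconditioner lowers the cost of a high-accuracy sample by the proximal bouncy particle sampler from $\tilde O(\sqrt\kappa\,d^{1/4})$ to $\tilde O(\kappa^{3/8}d^{1/4}+\sqrt\kappa)$ queries.

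## 1 Introduction

Markov chain Monte Carlo is the standard way to compute with high-dimensional posterior distributions. Two of its basic algorithms are the Metropolized random walk (MRW) and the Metropolis-adjusted Langevin algorithm (MALA). Their usual benchmark is the class of densities $\pi\propto e^{-f}$ on $\mathbb R^d$ with $f$ smooth and strongly convex. Wu, Schmidler and Chen (2022) proved that the minimax mixing time of MALA on this class, from a warm start, is $\tilde\Theta(\kappa\sqrt d)$.

That result concerns a scalar step size. In practice, the proposal is usually shaped by a matrix learned in a pilot run, typically an estimate of the target covariance (Haario et al., 2001). The lower bound of Wu et al. does not survive this step. Their hard target has many stiff coordinates and one soft coordinate, and rescaling the soft coordinate removes $\kappa$ altogether.

On the other hand, Hird and Livingstone (2025) give targets whose condition number cannot be decreased by any linear map. Bounds that depend only on $\kappa$ and $d$ therefore promise no worst-case gain from preconditioning. This leaves the minimax question open for MALA as it is commonly run. We answer it, and find that a worst-case gain exists although the condition number need not improve.

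### 1.1 Related work

Dwivedi et al. (2019) and Lee et al. (2020) proved mixing bounds for MALA that are nearly linear in $d$. Chewi et al. (2021) identified $\sqrt d$ as the dimension dependence under a warm start, and Wu et al. (2022) obtained the sharp joint dependence on $\kappa$ and $d$. For MRW, Andrieu et al. (2024) proved a bound of order $\kappa d$.

The closest upper bound to ours is that of Chen and Gatmiry (2023). It replaces the dimension by a pointwise bound on the trace of $\nabla^2f$. On the targets of Section 3.2, no linear change of variables improves this bound by more than a constant. We need the *average* trace instead, which is the Fisher information. For product targets, its role in tuning MRW goes back to Roberts et al. (1997).

Hird and Livingstone (2025) give structural conditions under which a preconditioner reduces $\kappa$. Titsias (2023) advocates the inverse Fisher matrix as a preconditioner. Hird et al. (2026), Hofgard and Lindsey (2026) and Liu et al. (2026) study the cost of learning a preconditioner. For log-concave targets without smoothness, rounding by the covariance is classical (Lovász and Vempala, 2007).

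Among non-reversible methods, the proximal bouncy particle sampler (PBPS) of Chen, Chewi, Lu and Zhang (2026a) reaches high accuracy with $\tilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start. Yuan et al. (2026) study related dynamics, also under a Poincaré inequality. Other algorithms attain smaller powers of $d$ (Chen et al., 2026b; OpenAI, 2026), but we know of none that combines this with high accuracy and a square-root dependence on $\kappa$.

### 1.2 Our contribution

We make three contributions, summarized in Table 1. First, we prove that covariance preconditioning improves the worst-case mixing times of MALA and MRW, with no structural assumption on the target. Second, we prove that no other step matrix gives a better worst case. Third, we improve the accelerated high-accuracy rate $\sqrt\kappa\,d^{1/4}$ once a covariance estimate is available.

| Algorithm | Earlier bound | Preconditioned (this work) | Matching lower bound |
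|---|---|---|---|
| MRW | $\kappa d$ (Andrieu et al., 2024) | $\kappa^{1/2}d$ | yes |
| MALA | $\kappa d^{1/2}$ (Wu et al., 2022) | $\kappa^{3/4}d^{1/2}$ | yes |
| PBPS | $\kappa^{1/2}d^{1/4}$ (Chen et al., 2026a) | $\kappa^{3/8}d^{1/4}$ | not claimed |

*Table 1. Worst-case number of queries from a warm start for $\kappa\le d^2$, up to logarithmic factors. The one-time cost of estimating the covariance is excluded and is discussed after Theorem 3.*

The three rates have one explanation. Once the target has unit variance in every direction, curvature of size $\kappa$ is confined to layers of width about $\kappa^{-1/2}$. A typical point thus sees about $d/\sqrt\kappa$ stiff directions. Each new rate is the old rate with $d$ replaced by $d/\sqrt\kappa$.

**Organization.** Section 2 defines the algorithms and lists the known facts we use. Section 3 states the results and the main lemmas, Section 4 proves them, and Section 5 discusses open questions. The analysis of PBPS is in Appendix A.

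**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change between lines. Constants with numerical subscripts are fixed. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of logarithms.

## 2 Background and problem set-up

### 2.1 Markov chain and mixing time

Let $\mu_n$ be the law after $n$ steps of a chain with kernel $K$ and stationary distribution $\pi$. The mixing time is
$$t(\epsilon,\mu_0)=\inf\{n:\ d_{\rm TV}(\mu_n,\pi)\le\epsilon\}.$$
The start is *$M$-warm* if $\mu_0\le M\pi$. For $s\in(0,1/2)$, the $s$-conductance is
$$\Phi_s=\inf_{s<\pi(S)\le1/2}\frac{\int_SK(x,S^c)\,\pi(dx)}{\pi(S)-s}.$$
For a reversible $1/2$-lazy chain with an $M$-warm start, Lovász and Simonovits (1993) proved
$$d_{\rm TV}(\mu_n,\pi)\le Ms+Me^{-n\Phi_s^2/2}.\tag{1}$$

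### 2.2 Log-concave sampling

Let $\mathcal A_{d,\kappa}$ be the class of densities $\pi\propto e^{-f}$ on $\mathbb R^d$ with $f\in C^2$ and $I\preceq\nabla^2f\preceq\kappa I$. Setting the lower bound to one is a choice of units. We denote the covariance of $\pi$ by $\Sigma$ and its Fisher information matrix by $\mathcal I=\mathbb E_\pi[\nabla f\nabla f^\top]$.

Integration by parts gives $\mathbb E_\pi\langle\nabla f,F\rangle=\mathbb E_\pi\operatorname{div}F$ for Lipschitz $C^1$ vector fields $F$. In particular, $\mathcal I=\mathbb E_\pi\nabla^2f$, and the Cramér–Rao inequality $\Sigma\succeq\mathcal I^{-1}$ holds.

A measure has Poincaré constant at most $C_{\rm P}$ if $\operatorname{Var}\phi\le C_{\rm P}\,\mathbb E|\nabla\phi|^2$ for all smooth $\phi$. We use the following facts.

**(F1)** Suppose a measure is $\eta^{-1}$-strongly log-concave. Then its Poincaré constant is at most $\eta$, and every $1$-Lipschitz function is sub-Gaussian with variance proxy $\eta$ (Bakry et al., 2014). Also, $\mathbb Ee^{\phi-\mathbb E\phi}\le\mathbb Ee^{\eta|\nabla\phi|^2}$ (Bobkov and Götze, 1999).

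**(F2)** Suppose $\pi$ is log-concave with Poincaré constant at most $C_{\rm P}$. Then every measurable partition $S_1,S_2,S_3$ of $\mathbb R^d$ satisfies (Ledoux, 2004)
$$\pi(S_3)\ge c\,C_{\rm P}^{-1/2}\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}.$$

**(F3)** Every log-concave measure on $\mathbb R^d$ with identity covariance has Poincaré constant at most $\Psi_d:=C\log(2d)$ (Klartag, 2023).

Recent preprints prove the Kannan–Lovász–Simonovits conjecture; see Bizeul et al. (2026). They allow $\Psi_d$ to be replaced by a constant below, but our conclusions do not depend on them.

### 2.3 Preconditioned MALA, MRW and PBPS

Given a *step matrix* $H\succ0$, the proposal from $x$ is
$$Q(x,\cdot)=\mathcal N(x-H\nabla f(x),2H)\ \text{ for MALA},\qquad Q(x,\cdot)=\mathcal N(x,2H)\ \text{ for MRW}.$$
It is accepted by the Metropolis–Hastings rule, and both chains are made $1/2$-lazy. Define the accepted flow and the acceptance rate by
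$$\mathcal F(x,y)=\min\{\pi(x)Q(x,y),\ \pi(y)Q(y,x)\},\qquad\alpha(x)=\frac1{\pi(x)}\int\mathcal F(x,y)\,dy.$$
We also regard $\mathcal F$ as a measure on $\mathbb R^d\times\mathbb R^d$. Using $H=h\hat\Sigma$ is equivalent to using the scalar step size $h$ on the potential $z\mapsto f(\hat\Sigma^{1/2}z)$.

PBPS has parameters $\eta>0$ and $\rho\in(0,1]$. It targets the law $\bar\pi$ of $(X,Y)=(X,X+\sqrt\eta\,\xi)$, where $X\sim\pi$ and $\xi\sim\mathcal N(0,I)$ are independent. The conditional law of $X$ given $Y=y$ is
$$\pi^y(x)\propto\exp\big(-f(x)-|x-y|^2/(2\eta)\big).$$

Given $y$ and a vector $g$, a *half-turn* from $x$ draws $v\sim\mathcal N(0,I)$ and follows
$$\dot x=\sqrt\eta\,v,\qquad\dot v=-(x-y+\eta g)/\sqrt\eta$$
for half a period, $t_*=3.14\ldots$. Along the way, with $b=\nabla f(x)-g$, the velocity jumps to $v-2\langle v,b\rangle b/|b|^2$ at rate $\sqrt\eta\,\langle v,b\rangle_+$. The half-turn returns the final position.

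The *ideal* chain starts from $x\sim\mu_0$ and $y\sim\mathcal N(x,\eta I)$, and repeats two steps.

1. With probability $\rho$, redraw $y\sim\mathcal N(x,\eta I)$. Otherwise set $y\leftarrow2x-y$.
2. Draw $z\sim\pi^y$. With probability $\rho$, set $x\leftarrow z$. Otherwise update $x$ by a half-turn with $g=\nabla f(z)$.

This is the chain of Chen et al. (2026a), with an added refreshment in step 1. We use their Propositions 3.1 and 3.2.

**(F4)** Let $f\in C^2$ be strongly convex with $\nabla^2f\preceq\eta^{-1}I$. For fixed $y$ and $z$, the process $(x_t,v_t)$ is non-explosive and preserves $\pi^y\otimes\mathcal N(0,I)$. The half-turn kernel, averaged over $z\sim\pi^y$, is reversible for $\pi^y$.

The *implemented* chain has a further parameter $k$ and differs in two ways.

- The jump rate is capped at one, so jumps are simulated by thinning a unit-rate Poisson clock.
- To draw $z$, set $g_0=0$ and iterate $g_{j+1}=\nabla f(y-\eta g_j+\sqrt\eta\,\xi_j)$ for $\lceil2k\rceil$ steps, with independent standard Gaussians $\xi_j$. Let $\hat g$ be the last iterate. Run $\lceil e^4k\rceil$ steps of the independence Metropolis sampler for $\pi^y$ with proposal $\mathcal N(y-\eta\hat g,\eta I)$, started from a draw of this proposal.

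One implemented iteration uses $O(k)$ evaluations of $f$ and $\nabla f$ in expectation.

## 3 Main results

A *tuning rule* assigns a step matrix $H(\pi)$ to each target. It may use complete knowledge of $\pi$. For either MALA or MRW, define the *preconditioned minimax mixing time*
$$T(d,\kappa,\epsilon,M)=\inf_{H(\cdot)}\ \sup_{\pi\in\mathcal A_{d,\kappa}}\ \sup_{M\text{-warm }\mu_0}t(\epsilon,\mu_0).$$
Our first theorem bounds it from above using a simple rule.

**Theorem 1.** *There are universal constants $c_0,C_1,C>0$ with the following property. Let $\pi\in\mathcal A_{d,\kappa}$, let $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$, let $\mu_0$ be $M$-warm, and let $\epsilon\in(0,1)$. Put*
$$L=2\kappa,\qquad J=27\sqrt\kappa\,d+2\kappa,\qquad k=C_1\log(2d\kappa M/\epsilon).$$

*(a) MALA with $H=c_0k^{-3/2}(LJ)^{-1/2}\hat\Sigma$ satisfies*
$$t(\epsilon,\mu_0)\le C\,\Psi_d\,\big(\kappa^{3/4}\sqrt d+\kappa\big)\,k^{5/2}.$$

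*(b) MRW with $H=c_0k^{-2}J^{-1}\hat\Sigma$ satisfies*
$$t(\epsilon,\mu_0)\le C\,\Psi_d\,\big(\sqrt\kappa\,d+\kappa\big)\,k^3.$$

The second theorem shows that no tuning rule does better.

**Theorem 2.** *There are universal constants $d_0,c,C>0$ with the following property. Let $d\ge d_0$, $\kappa\ge2$, $M\ge2$ and $\epsilon\le1/4$, and put $\bar\kappa=\min\{\kappa,d^2\}$. Then*
$$T_{\rm MALA}\ge\frac{c\,\bar\kappa^{3/4}\sqrt d}{\log^3d},\qquad T_{\rm MRW}\ge\frac{c\sqrt{\bar\kappa}\,d}{\log^2d}.$$
*If $M\ge C\sqrt\kappa$, then also $T_{\rm MALA}\ge c\,\kappa/\log^2\kappa$.*

For $2\le\kappa\le d^2$, the additive term $\kappa$ in Theorem 1 is dominated. Hence
$$T_{\rm MALA}=\tilde\Theta\big(\kappa^{3/4}\sqrt d\big),\qquad T_{\rm MRW}=\tilde\Theta\big(\sqrt\kappa\,d\big).$$
Wu et al. (2022) count polynomially large $M$ as a warm start. With $M=C\sqrt\kappa$, we obtain $T_{\rm MALA}=\tilde\Theta(\kappa^{3/4}\sqrt d+\kappa)$ for every $\kappa\ge2$.

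The third theorem shows that the gain can be combined with acceleration.

**Theorem 3.** *In the setting of Theorem 1, run the implemented PBPS on $z\mapsto f(\hat\Sigma^{1/2}z)$ with the parameters of Theorem 4(c) and $C_{\rm P}=2\Psi_d$. In the original coordinates, its output is within $\epsilon$ of $\pi$ in total variation. The expected number of evaluations of $f$ and $\nabla f$ is at most*
$$C\,\Psi_d^{1/2}\big(\kappa^{3/8}d^{1/4}+\sqrt\kappa\big)\,k^3.$$

Theorems 1 and 3 are proved in Section 4.5, and Theorem 2 in Section 4.8.

The matrix $\hat\Sigma$ is computed once. With high probability, $O(d)$ independent samples determine it (Adamczak et al., 2010). Given the mode, each sample costs $\tilde O(\kappa\sqrt d)$ queries (Altschuler and Chewi, 2024). So $\tilde O(\kappa d^{3/2})$ queries suffice to produce both $\hat\Sigma$ and a starting point.

Our bounds govern the recurring cost after that. For example, take $M=1/\epsilon$ in Theorem 1 and let $n$ be the resulting bound. Conditioning on $X_0\in A$ shows that the stationary chain satisfies $|\mathbb P(X_0\in A,X_n\in B)-\pi(A)\pi(B)|\le\epsilon$ for all $A,B$.

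### 3.1 Mixing time upper bound

#### 3.1.1 Upper bound via Fisher information

We first state bounds for a scalar step size under the following assumption.

**Assumption A.** The potential $f\in C^2$ is strongly convex, $\nabla^2f\preceq LI$, the Poincaré constant of $\pi$ is at most $C_{\rm P}$, and $J\ge\max\{L,\operatorname{tr}\mathcal I\}$.

The modulus of strong convexity enters none of the estimates. By Cramér–Rao, $JC_{\rm P}\ge LC_{\rm P}\ge1$.

**Theorem 4.** *There are universal constants $c_0,C_0,C>0$ with the following property. Suppose Assumption A holds, $\mu_0$ is $M$-warm, $\epsilon\in(0,1)$, and $k\ge C_0\log(2JC_{\rm P}M/\epsilon)$.*

*(a) MALA with $h=c_0k^{-3/2}(LJ)^{-1/2}$ has $t(\epsilon,\mu_0)\le C\,C_{\rm P}\sqrt{LJ}\,k^{5/2}$.*

*(b) MRW with $h=c_0k^{-2}J^{-1}$ has $t(\epsilon,\mu_0)\le C\,C_{\rm P}J\,k^3$.*

*(c) Let $\eta=c_0k^{-3/2}(LJ)^{-1/2}$ and $\rho=\sqrt{\eta/(3C_{\rm P})}$. After $\lceil Ck/\rho\rceil$ iterations, the position of the implemented PBPS is within $\epsilon$ of $\pi$ in total variation. The expected number of queries is $O\big(C_{\rm P}^{1/2}(LJ)^{1/4}k^3\big)$.*

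In the proofs, $c_0$ is chosen small first and $C_0$ is then chosen large. The trivial choice $J=Ld$ recovers the known rates. The next lemma gives a much smaller $J$ after whitening.

**Lemma 5.** *Every $\pi\in\mathcal A_{d,\kappa}$ satisfies $\operatorname{tr}(\Sigma\mathcal I)\le\frac{27}2\sqrt\kappa\,d$.*

#### 3.1.2 Acceptance rate

Assumption A controls the Hessian trace only on average, whereas high accuracy requires tail bounds. Convexity and smoothness supply them.

**Lemma 6.** *Under Assumption A, for $X\sim\pi$ and $p\ge1$,*
$$\big\||\nabla f(X)|^2\big\|_p\le CpJ,\qquad\big\|\,\|\nabla^2f(X)\|_F^2\big\|_p\le CpLJ.$$

**Lemma 7.** *In the setting of Theorem 4(a) or (b), $\pi(\alpha<0.9)\le Ce^{-k}$.*

### 3.2 Mixing time lower bound

#### 3.2.1 Two general lower bounds

The smallest eigenvalue of $H$ decides which obstruction applies. If it is small, the chain moves slowly along its eigenvector. If it is large, proposals are rejected.

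**Lemma 8.** *Consider MALA or MRW for $\pi\in\mathcal A_{d,\kappa}$, and let $\lambda=\lambda_{\min}(H)$.*

*(a) If $\Sigma\succeq vI$ with $v>0$, then some $2$-warm $\mu_0$ has $t(1/4,\mu_0)\ge cv/(\lambda+\kappa\lambda^2)$.*

*(b) If $0<\pi(A)\le1/2$, then $t\big(1/4,\pi(\cdot\mid A)\big)\ge\pi(A)/\big(4\mathcal F(A\times\mathbb R^d)\big)$.*

#### 3.2.2 A worst-case example

For $\kappa\ge2$, let $p_0\propto e^{-w}$ on $\mathbb R$, where
$$w(t)=\frac{t^2}2+\frac14\int_{\sqrt\kappa t}^\infty(r-\sqrt\kappa\,t)\,e^{-r^2/4}\,dr.$$
This is a Gaussian with a soft wall at the origin. Its potential satisfies
$$w'(t)=t-\frac{\sqrt\kappa}4\int_{\sqrt\kappa t}^\infty e^{-r^2/4}\,dr,\qquad w''(t)=1+\frac\kappa4e^{-\kappa t^2/4}.\tag2$$
The integral term in $w$ is nonnegative, decreasing in $t$, and at most $C$ for $t\ge-\kappa^{-1/2}$. Therefore
$$p_0(t)\le Ce^{-t^2/2}\ \text{ on }\mathbb R,\qquad p_0\ge c\ \text{ on }[-\kappa^{-1/2},1],\qquad\int_{-\infty}^0p_0\le\frac12.\tag3$$
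The product $p_0^{\otimes d}$ belongs to $\mathcal A_{d,\kappa}$. Its Hessian equals $(1+\kappa/4)I$ at the origin and tends to $I$ along the diagonal. So no linear map brings its condition number below $\kappa/4$.

For MALA we add an oscillation, as in Chewi et al. (2021) and Wu et al. (2022), but only inside the wall. For $0<a\le c_1\le1/2$, put
$$\omega^2=\frac{c_1\kappa}a,\qquad\chi(t)=e^{-\kappa t^2/2},\qquad\zeta(t)=\chi(t)\cos(\omega t+\varphi),\qquad p_a=(1+a\zeta)\,p_0.$$
By the intermediate value theorem we can choose the phase $\varphi$ so that $\int\zeta p_0=0$. Then $p_a$ is a probability density.

Since $\omega^2\ge\kappa$, we have $|\zeta'|\le C\omega e^{-\kappa t^2/4}$ and $|\zeta''|\le C\omega^2e^{-\kappa t^2/4}$. Thus
$$\big|(\log(1+a\zeta))''\big|\le Ca\omega^2e^{-\kappa t^2/4}\le\frac\kappa4e^{-\kappa t^2/4}$$
once the universal constant $c_1$ is small enough. By (2), $p_a^{\otimes d}\in\mathcal A_{d,\kappa}$. Both $p_0$ and $p_a$ are bounded by $C$, so both products have $\Sigma\succeq cI$.

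**Lemma 9.** *There are universal constants $c_2,C>0$ such that the following hold for $d\ge d_0$ and $\kappa\ge2$, with $\lambda=\lambda_{\min}(H)$.*

*(a) Let $\kappa\le c_2d^2/\log^2d$. There is $a$, not depending on $H$, such that MALA for $p_a^{\otimes d}$ has $\mathcal F(\mathbb R^d\times\mathbb R^d)\le d^{-3}$ whenever*
$$\lambda\ge\min\Big\{\frac1\kappa,\ \frac{C\log^{3/2}d}{\kappa^{3/4}\sqrt d}\Big\}.$$

*(b) Let $\kappa\le c_2d^2/\log^2d$. MRW for $p_0^{\otimes d}$ has $\mathcal F(\mathbb R^d\times\mathbb R^d)\le d^{-3}$ whenever*
$$\lambda\ge\min\Big\{\frac1\kappa,\ \frac{C\log d}{\sqrt\kappa\,d}\Big\}.$$

*(c) For $\pi=p_0^{\otimes d}$, the set $A=\{x_1\le0\}$ has $c/\sqrt\kappa\le\pi(A)\le1/2$. MALA has $\mathcal F(A\times\mathbb R^d)\le C\kappa^{-2}$ whenever $\lambda\ge800\log(\kappa)/\kappa$.*

## 4 Proofs

Sections 4.1 to 4.5 concern the upper bounds, and Sections 4.6 to 4.8 concern the lower bounds.

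### 4.1 Proof of Lemma 5

The idea is to tilt $\pi$ by a multiple of its own gradient. For $\theta\in\mathbb R^d$, let $\pi_\theta(y)\propto e^{\langle\theta,y\rangle}\pi(y)$. Write $m(\theta)$ for its mean and $A(\theta)$ for its covariance, which is the Jacobian of $m$. By (F1), $\pi_\theta$ has Poincaré constant at most one, and so $0\prec A(\theta)\preceq I$.

Let $X\sim\pi$, $G=\nabla f(X)$ and $B=\nabla^2f(X)$. For $s\ge0$, define
$$\psi(s)=\mathbb E\langle G,m(sG)\rangle,\qquad\phi(s)=\mathbb E\operatorname{tr}\big(A(sG)B\big)>0.$$
Then $\phi(0)=\operatorname{tr}(\Sigma\mathcal I)$. Integration by parts in $X$ and differentiation in $s$ give, respectively,
$$\psi(s)=s\,\phi(s),\qquad\psi'(s)=\mathbb E\langle G,A(sG)G\rangle.\tag4$$

**Step 1: an upper bound on $\psi$.** Given $X$, draw $Y\sim\pi_{sG}$. Since $\mathbb E\langle G,X\rangle=d$, we have $\mathbb E\langle G,Y-X\rangle=\psi(s)-d$. Integration by parts in $Y$ gives $\mathbb E\langle\nabla f(Y)-sG,Y-X\rangle=d$. By monotonicity of $\nabla f$,
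$$0\le\mathbb E\langle\nabla f(Y)-G,\,Y-X\rangle=d-(1-s)(\psi(s)-d).$$
Hence $\psi(s)\le3d$ for $s\le1/2$.

**Step 2: $\phi$ changes slowly.** Fix $X$, and abbreviate $m=m(sG)$ and $A=A(sG)$. The derivative of the covariance is a third cumulant:
$$\frac d{ds}\operatorname{tr}(AB)=\operatorname{Cov}_{Y\sim\pi_{sG}}\big(\langle G,Y\rangle,\ \langle Y-m,B(Y-m)\rangle\big).$$
We bound it through the Poincaré inequality, as is done in stochastic localization (Eldan, 2013). The quadratic form has variance at most $4\operatorname{tr}(BAB)\le4\kappa\operatorname{tr}(AB)$. Therefore
$$\Big|\frac d{ds}\operatorname{tr}(AB)\Big|\le2\sqrt\kappa\,\langle G,AG\rangle^{1/2}\operatorname{tr}(AB)^{1/2}.$$
The right side is at most $2\kappa\sqrt d\,|G|$, so we may differentiate under the expectation. Cauchy–Schwarz and (4) give $|\phi'|\le2\sqrt{\kappa\psi'\phi}$, that is, $|(\sqrt\phi)'|\le\sqrt{\kappa\psi'}$. Since $\psi(0)=0$,
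$$\sqrt{\phi(0)}\le\sqrt{\phi(s)}+\sqrt\kappa\int_0^s\sqrt{\psi'}\le\sqrt{\phi(s)}+\sqrt{\kappa s\psi(s)}=(1+s\sqrt\kappa)\sqrt{\psi(s)/s}.$$
Taking $s=1/(2\sqrt\kappa)$ and using Step 1 yields $\phi(0)\le\frac94\cdot3d\cdot2\sqrt\kappa$. ∎

### 4.2 Proof of Lemma 6

The first bound is a form of the gradient concentration of Lee et al. (2020). We prove it by the Prékopa–Leindler argument of Maurey (1991). Convexity and smoothness give
$$f(x)\ge f(z)+\langle\nabla f(z),x-z\rangle+\frac{|\nabla f(x)-\nabla f(z)|^2}{2L}.$$
Apply this to $x$ and to $y$ with $z=(x+y)/2$, and average:
$$\frac{f(x)+f(y)}2\ge f\Big(\frac{x+y}2\Big)+\frac{|\nabla f(x)-\nabla f(y)|^2}{8L}.$$
Let $S=\{|\nabla f|\le\sqrt{2J}\}$ and $S'=\{|\nabla f|\ge\sqrt{2J}+r\}$. The Prékopa–Leindler inequality now gives $\sqrt{\pi(S)\pi(S')}\le e^{-r^2/(8L)}$. Markov's inequality gives $\pi(S)\ge1/2$, so $\pi(S')\le2e^{-r^2/(4L)}$. As $L\le J$, the first bound follows.

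For the second bound, the map $T(x)=x+\nabla f(x)/L$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Smoothness and the inequality $\log(1+u)\ge u/2$ on $[0,1]$ give
$$f(T(x))\le f(x)+\frac{3|\nabla f(x)|^2}{2L},\qquad\log\det DT(x)\ge\frac{\Delta f(x)}{2L}.$$
Since $\int\pi(T(x))\det DT(x)\,dx=1$, we obtain
$$\mathbb E_\pi\exp\Big(\frac{\Delta f-3|\nabla f|^2}{2L}\Big)\le1.$$
Thus $\pi(\Delta f\ge3|\nabla f|^2+2Lr)\le e^{-r}$ for $r\ge0$, and so $\|\Delta f(X)\|_p\le CpJ$. Finally, $\|\nabla^2f\|_F^2\le L\,\Delta f$. ∎

### 4.3 Proof of Lemma 7

As in Chewi et al. (2021), we compare the proposal with the Langevin diffusion
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\pi.$$
This diffusion is reversible and has a positive transition density $q_t$. Put $\theta_t=(\nabla f(X_t)-\nabla f(X_0))/\sqrt2$ for MALA and $\theta_t=\nabla f(X_t)/\sqrt2$ for MRW. Let $V=\int_0^h|\theta_t|^2dt$.

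**Step 1: $\|V\|_k\le Cc_0/k$.** For MRW, Lemma 6 gives $\|V\|_k\le ChkJ=Cc_0/k$.

For MALA we use the forward–backward decomposition of Lyons and Zheng (1988). Let $\mathcal L$ be the generator, and let $F:\mathbb R^d\to\mathbb R^d$ be smooth with bounded first and second derivatives. By Itô's formula,
$$N_t:=F(X_t)-F(X_0)-\int_0^t\mathcal LF(X_s)\,ds=\sqrt2\int_0^tDF(X_s)\,dB_s.$$
Let $\bar N_t$ be the same functional of the reversed path $(X_{t-s})_{s\le t}$. It has the law of $N_t$, and $F(X_t)-F(X_0)=(N_t-\bar N_t)/2$. The Burkholder–Davis–Gundy inequality for continuous vector martingales holds in $L^p$, $p\ge2$, with the dimension-free constant $C\sqrt p$. Hence
$$\|F(X_t)-F(X_0)\|_{2k}^2\le Ckt\,\big\|\,\|DF(X_0)\|_F^2\big\|_k.$$
Apply this to mollifications of $\nabla f$ and pass to the limit, using that $\nabla^2f$ is bounded and continuous. By Lemma 6, $\|\theta_t\|_{2k}^2\le Ck^2tLJ$. Therefore $\|V\|_k\le Ck^2h^2LJ=Cc_0^2/k$.

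**Step 2: the likelihood ratio is rarely small.** Let $Z=\exp\big(\int_0^h\langle\theta_t,dB_t\rangle-V/2\big)$. The drifts have linear growth, so Girsanov's theorem applies. Reweighting by $Z$ changes the drift to $-\nabla f(X_0)$ for MALA and to zero for MRW. Consequently,
$$R(x,y):=\frac{Q(x,y)}{q_h(x,y)}=\mathbb E[Z\mid X_0=x,\ X_h=y].$$
By Step 1 and Markov's inequality, $\mathbb P(V>v)\le e^{-k}$ for $v=Cc_0/k$. The exponential martingale inequality gives
$$\mathbb P\Big(\int_0^h\langle\theta_t,dB_t\rangle\le-\frac1{200},\ V\le v\Big)\le\exp\Big(-\frac1{2\cdot200^2\,v}\Big)\le e^{-k}$$
when $c_0$ is small. We may also assume $v\le1/100$. Thus $\mathbb P(Z<0.99)\le2e^{-k}$.

If $R(X_0,X_h)<0.98$, then $\mathbb P(Z<0.99\mid X_0,X_h)>1/99$. Hence $\mathbb P(R(X_0,X_h)<0.98)\le Ce^{-k}$. By reversibility, the same bound holds for $R(X_h,X_0)$.

**Step 3: acceptance.** The identity $\pi(x)q_h(x,y)=\pi(y)q_h(y,x)$ gives
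$$\alpha(x)=\mathbb E\big[\min\{R(X_0,X_h),R(X_h,X_0)\}\mid X_0=x\big].$$
If $\alpha(x)<0.9$, the minimum is below $0.98$ with conditional probability at least $0.08$. Step 2 and Markov's inequality complete the proof. ∎

### 4.4 Proof of Theorem 4

We prove (a) and (b) here, and (c) in Appendix A. Let $K^\circ$ be the kernel before the lazy step, and let $\Omega=\{\alpha\ge0.9\}$. In both cases $h\le1/L\le C_{\rm P}$, so the proposal mean is a $1$-Lipschitz function of $x$. For $x,y\in\Omega$ with $|x-y|\le\sqrt h$, Pinsker's inequality gives
$$d_{\rm TV}\big(K^\circ(x,\cdot),K^\circ(y,\cdot)\big)\le0.1+\frac{|x-y|}{\sqrt{8h}}+0.1<0.6.$$

Set $s=\epsilon/(2M)$, and fix $S$ with $s<\pi(S)\le1/2$. Define
$$S_1=\{x\in S\cap\Omega:K^\circ(x,S^c)<0.2\},\qquad S_2=\{x\in S^c\cap\Omega:K^\circ(x,S)<0.2\},$$
and $S_3=(S_1\cup S_2)^c$. The total variation bound shows that $\operatorname{dist}(S_1,S_2)\ge\sqrt h$.

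If $S_1$ or $S_2$ has measure at most $\pi(S)/2$, then $\pi(S_3)\ge\pi(S)/2$. Otherwise we apply (F2). In either case,
$$\pi(S_3)\ge c\sqrt{h/C_{\rm P}}\ \pi(S).$$
Since $h/C_{\rm P}\ge c_0/(k^2JC_{\rm P})$, Lemma 7 shows that $\pi(\Omega^c)$ is at most half of the right side when $C_0$ is large. By reversibility,
$$\int_SK^\circ(x,S^c)\,\pi(dx)\ge\tfrac12\cdot0.2\,\pi(S_3\cap\Omega)\ge c\sqrt{h/C_{\rm P}}\ \pi(S).$$
So $\Phi_s\ge c\sqrt{h/C_{\rm P}}$, and (1) gives $t(\epsilon,\mu_0)\le C\,C_{\rm P}k/h$. Substituting $h$ proves both claims. ∎

### 4.5 Proof of Theorems 1 and 3

Let $\tilde f(z)=f(\hat\Sigma^{1/2}z)$. We check Assumption A for $\tilde f$.

- By (F1), $\Sigma\preceq I$. Hence $\nabla^2\tilde f\preceq\kappa\hat\Sigma\preceq2\kappa I$.
- By Lemma 5, $\mathbb E|\nabla\tilde f|^2=\operatorname{tr}(\hat\Sigma\mathcal I)\le27\sqrt\kappa\,d$.
- The transformed target has covariance at most $2I$. By (F3), its Poincaré constant is at most $2\Psi_d$.

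So Assumption A holds with the stated $L$ and $J$ and with $C_{\rm P}=2\Psi_d$. The condition on $k$ holds when $C_1$ is large. Warmness and total variation are invariant under the change of variables. Since $\sqrt{LJ}\le C(\kappa^{3/4}\sqrt d+\kappa)$, Theorem 4 gives all three bounds. ∎

### 4.6 Proof of Lemma 8

Let $(X_n)$ be the stationary chain.

(a) Let $u$ be a unit eigenvector of $H$ for $\lambda$, and put $\ell(x)=\langle u,x\rangle$. Rejection and laziness only shorten a step, so
$$\mathbb E(\ell(X_1)-\ell(X_0))^2\le2\lambda+\lambda^2u^\top\mathcal Iu\le2\lambda+\kappa\lambda^2.$$
The spectral theorem and the inequality $1-r^n\le n(1-r)$ on $[0,1]$ give the Markov type bound (Ball, 1992)
$$\mathbb E(\ell(X_n)-\ell(X_0))^2\le n(2\lambda+\kappa\lambda^2).$$
The law of $\ell(X_0)$ is log-concave with variance at least $v$, so its density is at most $v^{-1/2}$ (Lovász and Vempala, 2007, Lemma 5.5). Let $S$ be the half-space on which $\ell$ exceeds its median. With $r=\sqrt v/16$,
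$$\mathbb P(X_0\in S,\ X_n\notin S)\le\frac r{\sqrt v}+\frac{n(2\lambda+\kappa\lambda^2)}{r^2}<\frac18$$
for all $n<cv/(\lambda+\kappa\lambda^2)$. For these $n$, the $2$-warm start $\pi(\cdot\mid S)$ has $\mu_n(S)>3/4$, and hence $d_{\rm TV}(\mu_n,\pi)>1/4$.

(b) A union bound over the step at which the chain leaves $A$ gives $\mathbb P(X_0\in A,X_n\notin A)\le n\,\mathcal F(A\times\mathbb R^d)$. Total variation at most $1/4$ requires $\mathbb P(X_n\notin A\mid X_0\in A)\ge1/4$. ∎

### 4.7 Proof of Lemma 9

In (a) and (b) we use one observation to handle all step matrices at once. If $2H\succeq\sigma^2I$, then every Gaussian with covariance $2H$ is a mixture of the product measures $\mathcal N(z,\sigma^2I)$.

#### 4.7.1 Proof of statement (a)

Let $\sigma^2=8\log(1/a)/\omega^2$. Then $\kappa\sigma^2=8a\log(1/a)/c_1\le1$ when $a$ is below a universal constant.

Let $U\sim\mathcal N(z,\sigma^2)$ with $z\in\mathbb R$ arbitrary. Its density multiplied by $\chi$ is proportional to a Gaussian density of variance $(\kappa+\sigma^{-2})^{-1}\ge\sigma^2/2$. Therefore
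$$|\mathbb E\zeta(U)|\le e^{-\omega^2\sigma^2/4}\,\mathbb E\chi(U)=a^2\,\mathbb E\chi(U).$$
The test function $g=1+\frac a2\zeta-\frac{a^3}2\chi$ thus satisfies $g\ge1/2$ and
$$\mathbb Eg(U)\le1\quad\text{for every }z.\tag5$$

With $u=a\zeta/2\in[-1/4,1/4]$, we have $(1+2u)/(1+u)\le1+u-\frac45u^2$. It follows that
$$\frac{1+a\zeta}g\le\frac{1+2u}{1+u}+2a^3\chi\le1+\frac a2\zeta-\frac{a^2}5\zeta^2+2a^3\chi.$$
By (3), $\int\chi p_0\le C/\sqrt\kappa$. Since $\omega\ge\sqrt\kappa$, the integral of $\cos^2(\omega t+\varphi)$ over $|t|\le\kappa^{-1/2}$ is at least $1/(2\sqrt\kappa)$. So (3) also gives $\int\zeta^2p_0\ge c/\sqrt\kappa$. Recalling that $\int\zeta p_0=0$, we obtain for small $a$
$$\int\frac{p_a}g\le1-\frac{ca^2}{\sqrt\kappa}.\tag6$$

Let $\pi=p_a^{\otimes d}$, $G(y)=\prod_ig(y_i)$ and $\nu(y)=\int\pi(x)Q(x,y)\,dx$. If $2\lambda\ge\sigma^2$, then $\nu$ is a mixture of the measures $\mathcal N(z,\sigma^2I)$, and (5) gives $\int G\nu\le1$. By Cauchy–Schwarz and (6),
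$$\mathcal F(\mathbb R^d\times\mathbb R^d)\le\int\min\{\nu,\pi\}\le\int\sqrt{\nu\pi}\le\Big(\int G\nu\int\frac\pi G\Big)^{1/2}\le\exp\Big(-\frac{ca^2d}{\sqrt\kappa}\Big).$$
Choose $a^2=C\sqrt\kappa\log(d)/d$ with $C$ large enough that the last bound is at most $d^{-3}$. This $a$ is as small as required if $c_2$ is small. Finally, $\sigma^2\le1/\kappa$, and
$$\sigma^2\le\frac{Ca\log d}\kappa\le\frac{C\log^{3/2}d}{\kappa^{3/4}\sqrt d}.$$
So the hypothesis on $\lambda$ implies $2\lambda\ge\sigma^2$. ∎

#### 4.7.2 Proof of statement (b)

For $z\in\mathbb R$, let
$$\beta(z)=\int\sqrt{p_0(t)p_0(t+z)}\,dt=\int p_0(t)\exp\Big(-\frac{w(t+z/2)+w(t-z/2)-2w(t)}2\Big)dt.$$
The second difference in the exponent is nonnegative. By (2), it is at least $c\min\{\kappa z^2,1\}$ when $|t|\le\kappa^{-1/2}$. With (3), this gives
$$\beta(z)\le1-c\,\kappa^{-1/2}\min\{\kappa z^2,1\}.$$
A Gaussian $U$ with variance $\sigma^2$ and any mean has $\mathbb P(|U|\ge\sigma/2)\ge1/2$. So $\mathbb E\beta(U)\le1-c\sqrt\kappa\,\sigma^2$ if $\kappa\sigma^2\le1$. If also $2\lambda\ge\sigma^2$, then for $Z\sim\mathcal N(0,2H)$,
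$$\mathcal F(\mathbb R^d\times\mathbb R^d)=\mathbb E\int\min\{\pi(x),\pi(x+Z)\}\,dx\le\mathbb E\prod_i\beta(Z_i)\le e^{-c\sqrt\kappa\,\sigma^2d}.$$
Take $\sigma^2=C\log(d)/(\sqrt\kappa\,d)$, which is at most $1/\kappa$ if $c_2$ is small. ∎

#### 4.7.3 Proof of statement (c)

The bounds on $\pi(A)$ follow from (3). For a pair $(x,y)$, define the forward and backward noises
$$\xi=(2H)^{-1/2}(y-x+H\nabla f(x)),\qquad\xi'=(2H)^{-1/2}(x-y+H\nabla f(y)).$$
Under $\mathcal F$, the distribution of each is dominated by $\mathcal N(0,I)$, and the distribution of $y$ is dominated by $\pi$. Put $b=(H/2)^{-1/2}e_1$, so that $|b|^2\le2/\lambda$. Adding the two noises gives
$$w'(x_1)+w'(y_1)=\langle b,\xi\rangle+\langle b,\xi'\rangle.$$
By (2), $w'(x_1)\le-0.4\sqrt\kappa$ for $x\in A$, and $w'(y_1)\le y_1$ always. So if $x\in A$, either $y_1>0.2\sqrt\kappa$ or one of $\langle b,\xi\rangle$, $\langle b,\xi'\rangle$ is at most $-0.1\sqrt\kappa$. By (3) and the Gaussian tail bound,
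$$\mathcal F(A\times\mathbb R^d)\le Ce^{-\kappa/50}+2e^{-\kappa\lambda/400}\le C\kappa^{-2}.\qquad∎$$

### 4.8 Proof of Theorem 2

First suppose $\kappa\le c_2d^2/\log^2d$. Take the target of Lemma 9(a) for MALA and that of Lemma 9(b) for MRW. Let $\lambda_*\le1/\kappa$ be the corresponding threshold, and let $H$ be arbitrary.

- If $\lambda_{\min}(H)<\lambda_*$, Lemma 8(a) gives a $2$-warm start with mixing time at least $c/\lambda_*$.
- If $\lambda_{\min}(H)\ge\lambda_*$, Lemma 8(b) applied to any set of measure $1/2$ gives a $2$-warm start with mixing time at least $d^3/8$.

Hence $T_{\rm MALA}\ge c\kappa^{3/4}\sqrt d/\log^{3/2}d$ and $T_{\rm MRW}\ge c\sqrt\kappa\,d/\log d$. The classes $\mathcal A_{d,\kappa}$ increase with $\kappa$. For general $\kappa$ we may therefore apply these bounds to $\min\{\kappa,c_2d^2/\log^2d\}\ge c\bar\kappa/\log^2d$. This proves the first two claims.

For the last claim, take $\pi=p_0^{\otimes d}$. If $\lambda_{\min}(H)<800\log(\kappa)/\kappa$, Lemma 8(a) gives mixing time at least $c\kappa/\log^2\kappa$. Otherwise, Lemmas 9(c) and 8(b) give mixing time at least $c\kappa^{3/2}$ from the $C\sqrt\kappa$-warm start $\pi(\cdot\mid A)$. ∎

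## 5 Discussion

We have determined the minimax mixing time of MALA over all step matrices, up to logarithmic factors, and that of MRW when $\kappa\le d^2$. In both cases a constant-factor estimate of the covariance is a minimax optimal preconditioner. The gain comes from the Fisher information after whitening, which the condition number does not detect.

Several questions remain. Our bounds do not match for MRW when $\kappa>d^2$, nor for MALA when $\kappa>d^2$ and $M/\epsilon$ is bounded. At $\kappa=d^2$ both rates equal $d^2$, the rate familiar from random walks in rounded convex bodies. We expect that they stop growing there at fixed warmness and accuracy.

Theorem 3 improves the cost per sample after a one-time computation. It does not improve the cost of the first sample, and we have no lower bound for it. A dense preconditioner also adds $O(d^2)$ arithmetic operations per query. It would be useful to know which cheaper families of matrices retain the gain.

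Finally, the same minimax question can be asked for the mass matrix of Metropolized Hamiltonian Monte Carlo. Lemmas 5 and 6 apply unchanged. The missing ingredient is a bound on the energy error of a long leapfrog trajectory in terms of average curvature.

## Appendix A. Lemmas related to the accelerated sampler

We prove Theorem 4(c). The strategy for the ideal chain is that of Chen et al. (2026a): reduce the half-turn estimate to affine functions, then use a corrector in the style of Dolbeault et al. (2015). We give a full proof because we need constants that depend on $C_{\rm P}$ and $J$ rather than on strong convexity and dimension. Throughout, $\eta L\le1/e$ and $\eta\le C_{\rm P}$.

### A.1 A contraction lemma for two projections

Let $P_1,P_2$ be orthogonal projections on a real Hilbert space. Put $P_i^\perp=I-P_i$ and $\Lambda=(P_1-P_2)^2$. Below, $\{i,j\}=\{1,2\}$. Expanding the square shows that $\Lambda P_j=P_j\Lambda=P_j-P_jP_iP_j$. Hence, for $u$ in the range of $P_j$,
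$$\|P_i^\perp u\|^2=\langle u,\Lambda u\rangle,\qquad\|P_j^\perp P_iu\|^2=\langle u,\Lambda u\rangle-\|\Lambda u\|^2.\tag7$$

**Lemma 10.** *Let $U_1,U_2$ be self-adjoint contractions with $U_iP_i=P_i$. Let $\rho\in(0,1]$ and $T_i=\rho P_i+(1-\rho)U_i$. Suppose that, for both choices of $(i,j)$ and all $u$ in the range of $P_j$,*
$$\langle u,\Lambda u\rangle\ge\rho^2\|u\|^2,\qquad\|(I+U_i)P_i^\perp u\|\le C_2\|\Lambda u\|.\tag8$$
*Then $\|(T_2T_1)^{\lceil8/\rho\rceil}\|\le1-c$, where $c>0$ depends only on $C_2$.*

*Proof.* Define
$$\Gamma=(\rho^2I+\Lambda)^{-1},\qquad B_i=P_i^\perp P_jP_i\Gamma,\qquad\mathcal E_i(F)=\langle F,B_iF\rangle.$$
By (7), $\|B_i\|\le\sup_{s\ge0}\sqrt s/(\rho^2+s)=1/(2\rho)$.

The identities $P_1P_2+P_2P_1=P_1+P_2-\Lambda$ and $P_iP_jP_i=(I-\Lambda)P_i$ give $B_1+B_2=\Lambda\Gamma(P_i-P_j^\perp)$. The operator $\Lambda\Gamma$ is at most $I$, and it is at least $I/2$ on the range of $P_i$. Thus
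$$\mathcal E_1(F)+\mathcal E_2(F)\ge\tfrac12\|P_iF\|^2-\|P_j^\perp F\|^2.\tag9$$

Next, $T_iF=P_iF+(1-\rho)U_iP_i^\perp F$, and $U_i$ commutes with $P_i$. This gives
$$\|F\|^2-\|T_iF\|^2\ge\rho\|P_i^\perp F\|^2.\tag{10}$$
It also gives
$$\mathcal E_i(F)+\mathcal E_i(T_iF)=\big\langle P_i^\perp F,(I+U_i-\rho U_i)B_iF\big\rangle\le(C_2+1)\|P_i^\perp F\|\,\|F\|,\tag{11}$$
where we applied (8) to $u=P_jP_i\Gamma F$, which satisfies $\|\Lambda u\|\le\|F\|$.

Let $\|F_1\|=1$ and $F_{n+1}=T_nF_n$, reading the indices of $T$, $P$ and $\mathcal E$ modulo two. Put $N=\lceil8/\rho\rceil$, $r_n=\|P_n^\perp F_n\|$ and $\delta=1-\|F_{N+2}\|^2$. By (10), $\sum_{n\le N+1}r_n^2\le\delta/\rho$. Also $\|P_{n-1}^\perp F_n\|\le r_{n-1}$. Consider
$$\mathcal S=\sum_{n=2}^{N+1}\big(\mathcal E_{n-1}(F_n)+\mathcal E_n(F_n)\big).$$
By (9), $\mathcal S\ge\frac N2(1-\delta)-\frac{3\delta}{2\rho}$. Now regroup $\mathcal S$ into two end terms and the pairs $\mathcal E_n(F_n)+\mathcal E_n(F_{n+1})$. By (11) and Cauchy–Schwarz, $\mathcal S\le1/\rho+(C_2+1)\sqrt{N\delta/\rho}$. Multiplying by $\rho$ and using $8\le N\rho\le9$, we find
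$$4(1-\delta)-\tfrac32\delta\le1+3(C_2+1)\sqrt\delta.$$
So $\delta$ is bounded below by a positive constant depending only on $C_2$. Since $2N\ge N+1$, the claim follows. ∎

### A.2 Convergence of the ideal chain

We work in the mean-zero subspace of $L^2(\bar\pi)$. Let $P_1=\mathbb E[\cdot\mid x]$ and $P_2=\mathbb E[\cdot\mid y]$. Let $U_1$ be the reflection $y\mapsto2x-y$, and let $U_2$ be the half-turn kernel. By Gaussian symmetry and (F4), these are self-adjoint contractions with $U_iP_i=P_i$. One ideal iteration acts on densities relative to $\bar\pi$ by $T_2T_1$.

**Lemma 11.** *These operators satisfy (8) with $\rho^2=\eta/(3C_{\rm P})$ and a universal $C_2$.*

*Proof.* By density it suffices to treat bounded $u$. First let $u=u(x)$. Write $m_y$ and $A_y\preceq\eta I$ for the mean and covariance of $\pi^y$. Put
$$a(y)=\nabla(P_2u)(y)=\eta^{-1}\operatorname{Cov}(x,u\mid y),\qquad\ell=\langle a(y),x-m_y\rangle,\qquad r=P_2^\perp u-\ell.$$
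Expanding $\|r\|^2$ gives the equality in
$$\|r\|^2+\mathbb E\big[a^\top(\eta I-A_y)a\big]=\|P_2^\perp u\|^2-\eta\,\mathbb E|a|^2\le\|\Lambda u\|^2.\tag{12}$$
For the inequality, (F1) applied to the law of $y$ given $x$ shows that $\|P_1^\perp P_2u\|^2\le\eta\,\mathbb E|a|^2$, and we then use (7).

*The gap.* The left side of (12) is nonnegative. The $y$-marginal is a Gaussian convolution of $\pi$, so it has Poincaré constant at most $C_{\rm P}+\eta$. Hence
$$\|P_2^\perp u\|^2\ge\eta\,\mathbb E|a|^2\ge\frac\eta{C_{\rm P}+\eta}\|P_2u\|^2.$$
This gives $\langle u,\Lambda u\rangle\ge\eta\|u\|^2/(C_{\rm P}+2\eta)\ge\rho^2\|u\|^2$. Since $\|P_1P_2\|=\|P_2P_1\|$, the same bound holds on the range of $P_2$.

*The reflection.* Both conditional laws are $\eta^{-1}$-strongly log-concave, so the derivation of (12) also applies with $x$ and $y$ exchanged. For $u=u(y)$, the affine part is $\langle a(x),y-x\rangle$, which $I+U_1$ annihilates. Therefore $\|(I+U_1)P_1^\perp u\|\le2\|\Lambda u\|$.

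*The half-turn.* Return to $u=u(x)$ and fix $y$. Let $\bar g$ and $S_y$ be the mean and covariance of $\nabla f$ under $\pi^y$, and let $\bar B=\mathbb E_{\pi^y}\nabla^2f$. Write $f_y$ for the potential of $\pi^y$. Since $\mathbb E_{\pi^y}\nabla f_y=0$,
$$m_y=y-\eta\bar g,\qquad x-m_y=\eta\big(\nabla f_y-(\nabla f-\bar g)\big).$$
Integration by parts gives $\operatorname{Cov}(\nabla f_y)=\bar B+\eta^{-1}I$ and $\operatorname{Cov}(\nabla f_y,\nabla f)=\bar B$. By (F1), $S_y\preceq\eta\,\mathbb E_{\pi^y}(\nabla^2f)^2\preceq\bar B/2$. Hence
$$\eta I-A_y=\eta^2(\bar B-S_y)\succeq\eta^2S_y.\tag{13}$$

Let $\mathcal G$ be the generator of the half-turn process, and put $\ell_1=\sqrt\eta\,\langle a,v\rangle$. Then $\mathcal G\ell=\ell_1$ and $\mathcal G\ell_1=-\ell-R$, where
$$R=\eta\langle a,g-\bar g\rangle+2\eta\,\langle v,b/|b|\rangle_+^2\,\langle a,b\rangle,$$
and the last term is zero when $b=0$. Apply Dynkin's formula to $\ell\cos t-\ell_1\sin t$ on $[0,t_*]$. All terms are integrable by stationarity, and we obtain
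$$(I+U_2)\ell(x)=-\int_0^{t_*}\sin t\ \mathbb E[R_t\mid x_0=x]\,dt.$$
In stationarity, $x_t$ and $z$ are independent draws from $\pi^y$, and $v_t$ is an independent standard Gaussian. So $\mathbb ER_t^2\le C\eta^2a^\top S_ya$. Averaging over $y$ and using (13) and (12) gives $\|(I+U_2)\ell\|\le C\|\Lambda u\|$. Finally, $\|(I+U_2)r\|\le2\|\Lambda u\|$ by (12). ∎

The initial density relative to $\bar\pi$ has variance at most $M$. By Lemmas 10 and 11, the ideal chain is within $\epsilon/2$ of $\bar\pi$ in total variation after $n=\lceil Ck/\rho\rceil$ iterations.

### A.3 Implementation error

Fan et al. (2023) sample $\pi^y$ from a Gaussian proposal when $\eta$ is of order $1/(L\sqrt d)$. Our $\eta$ can be much larger, so we work only with typical $y$. Call $y$ *good* if
$$\mathbb E_{\pi^y}\|\nabla^2f\|_F^2\le CkLJ\qquad\text{and}\qquad|\bar g|^2\le CkJ.$$
By Lemma 6, conditional Jensen and Markov's inequality, $y$ is good with $\bar\pi$-probability at least $1-2e^{-k}$.

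Fix a good $y$, and let $D=\sqrt\eta\,|\nabla f-\bar g|$ under $\pi^y$. By (F1), $\mathbb ED\le\eta\sqrt{CkLJ}=Cc_0/k$, and $D$ is sub-Gaussian with variance proxy $(\eta L)^2\le c_0^2/k^3$. For small $c_0$, it follows that
$$\|D\|_k\le\frac1{ek},\qquad\mathbb Ee^{2k^2D^2}\le2.\tag{14}$$

**The cap on the jump rate.** In a stationary half-turn given $y$, the variable $\beta=\sqrt\eta\,\langle v,b\rangle$ satisfies $\|\beta\|_k\le2\sqrt k\,\|D\|_k\le1/e$. Hence $\mathbb E(\beta-1)_+\le\mathbb E|\beta|^k\le e^{-k}$. The capped and uncapped processes can be coupled so that they separate at rate $(\beta-1)_+$. They therefore separate with probability at most $4e^{-k}$.

**The draw from $\pi^y$.** Suppose $\sqrt\eta\,|g-\bar g|\le2/k$, and let $\gamma_g=\mathcal N(y-\eta g,\eta I)$. Let $W$ be $f-\langle g,\cdot\rangle$ minus its mean under $\pi^y$. Then $d\gamma_g/d\pi^y=e^W/\mathbb Ee^W\le e^W$. By (F1) and (14),
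$$\mathbb Ee^{\pm kW}\le\mathbb Ee^{k^2\eta|\nabla f-g|^2}\le2e^8.$$
Let $E=\{|W|\le2\}$. Both $\pi^y(E^c)$ and $\gamma_g(E^c)$ are at most $e^{-2(k-1)}\mathbb Ee^{k|W|}\le e^{-k}$, since $k$ is large. This has two consequences.

1. A draw $z\sim\gamma_g$ satisfies $\sqrt\eta\,|\nabla f(z)-\bar g|\le1/k$, except with probability at most $e^{-k}+e^2\pi^y(D>1/k)\le Ce^{-k}$.
2. The independence sampler with proposal $\gamma_g$ is within $Cke^{-k}$ of $\pi^y$ after $\lceil e^4k\rceil$ steps. Indeed, conditionally on all draws lying in $E$, it is the independence sampler for $\pi^y(\cdot\mid E)$ with proposal $\gamma_g(\cdot\mid E)$. The density ratio of these measures is at most $e^4$, so that kernel dominates $e^{-4}\pi^y(\cdot\mid E)$.

It remains to check that $\hat g$ is close to $\bar g$. Let $(g_j')$ follow the same recursion as $(g_j)$, with the same noises, from $g_0'=\bar g$. By the first consequence and induction, $\sqrt\eta\,|g_j'-\bar g|\le1/k$ for all $j\le\lceil2k\rceil$, except with probability $Cke^{-k}$.

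The recursion is $\eta L$-Lipschitz, and $\eta J\le C_{\rm P}J\le e^k$. So at $j=\lceil2k\rceil$,
$$\sqrt\eta\,|g_j-g_j'|\le e^{-2k}\sqrt{Ck\eta J}\le1/k.$$
The second consequence therefore applies to $\hat g$. The implemented draw is within $Cke^{-k}$ of $\pi^y$ in total variation.

**Conclusion.** From a common state distributed as $\bar\pi$, one ideal and one implemented iteration can be coupled to disagree with probability at most $Cke^{-k}$. The ideal chain is $M$-warm at every step. The two chains therefore agree for all $n$ iterations, except with probability $CMnke^{-k}$.

Since $n\le Ck^{7/4}C_{\rm P}^{1/2}(LJ)^{1/4}\le Ck^{7/4}\sqrt{C_{\rm P}J}$, this probability is at most $\epsilon/2$ when $C_0$ is large. Together with Section A.2, this proves the accuracy claim. The expected number of queries is $O(nk)$, which completes the proof of Theorem 4(c). ∎
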